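# On the Optimal Cost of Inference-Time Scaling with Approximate Reward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) uses an approximate reward model to steer a language model toward a reward-tilted distribution. Suppose the horizon is $T$, one step changes the reward by a factor of at most $L$, and the Bellman error is at most $\varepsilon$. Zhu and Lu proved that $L^6T(1+\varepsilon)^{6(T-1)}/(2\delta)$ particles give total variation error $\delta$, and stated a lower bound of order $(1+\varepsilon)^{2T/3}$ on the running time. We close this gap up to absolute constants for all $L\ge4$. Put $\rho=1+\varepsilon\le L$ and
$$\mathcal C=L\rho\,(1+\rho+\dots+\rho^{T-1})^2 .$$
For small $\delta$, their algorithm needs $\Theta(L\rho\sum_{k<T}\rho^{2k}/\delta)$ particles, and SMC with the best time-varying population costs $\Theta(\mathcal C/\delta)$ queries. Over all algorithms, the optimal expected cost is $\Theta(\mathcal C)$ for $\varepsilon>0$ and $\delta\le\min\{1,\varepsilon T\}/32$, and an exact sampler attains it. Under a hard query budget, the optimal cost is $\Theta(\mathcal C\log(1/\delta))$ for $\varepsilon\ge1/T$.

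## 1 Introduction

Inference-time scaling improves a fixed language model by generating many partial solutions and extending those that a reward model favors. It can be formulated as sampling from the base model tilted by a terminal reward [2]. The ideal score for a partial solution is its expected terminal reward, and a learned reward model only approximates this score.

Zhu and Lu [1] measure the approximation by the one-step Bellman error $\varepsilon$. Their main theorem [1, Theorem 5.1] shows that SMC runs in polynomial time when $\varepsilon=O(1/T)$. Their upper and lower bounds are far apart, however. The exponents of $1+\varepsilon$ are $6T$ and $2T/3$, and at $\varepsilon=1/T$ the lower bound is a constant. This leaves the following question:

> *How much computation does a given Bellman error cost, for SMC and for the best possible algorithm?*

### 1.1 Contribution

We answer both parts in terms of the quantity $\mathcal C$ above. Table 1 compares the bounds.

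- **Matching lower bounds for all algorithms (Section 4).** An accurate sampler needs $\Omega(\mathcal C)$ queries in expectation and $\Omega(\mathcal C\log(1/\delta))$ under a hard budget. The first proof uses the standard bandit change of measure [15]. The second bounds an output probability at complex parameter values, an idea Nacu and Peres [14] used for one coin. Our new ingredient is a potential function that handles adaptive queries to many coins.

- **The worst-case error of SMC (Section 5).** We determine this error up to a constant factor for every population schedule. In the main theorem of [1], $L^6$ becomes $L$ and the exponent $6T$ becomes $2T$, and neither can be lowered. Earlier lower bounds addressed the horizon: $\Omega(\sqrt T/N)$ with $N$ particles [4, Proposition C.8], and $\Theta(T/N)$ in a Brownian example with $\varepsilon=O(1/T)$ [5]. Our upper bound adapts an induction of Lindsten, Douc and Moulines [8]. Related bounds appear in [7, 9].

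- **Optimal samplers (Section 6).** A single-particle sampler is exact and uses at most $40\,\mathcal C$ queries in expectation. Iterated conditional SMC [6] with a shrinking population meets the hard-budget lower bound. The strongest earlier guarantee we know comes from specializing the constant-population bound of Andrieu, Lee and Vihola [7]. Our results show that it is optimal for hard budgets at $\varepsilon=1/T$, and improve it by a factor of order $(T\min\{\varepsilon,1\})^2$ for larger $\varepsilon$.

**Table 1.** Query cost for $L\ge4$, $T\ge2$ and $\delta<1/960$. The notation $\tilde O$ hides logarithms, including those of $1/\delta$.

| Method | $\varepsilon=1/T$ | $1/T\le\varepsilon\le1$ |
|---|---|---|
| SMC [1] | $O(L^6T^2/\delta)$ | $O(L^6T^2\rho^{6T}/\delta)$ |
| Metropolis–Hastings [1]; backtracking [3], as tabulated in [1] | $\tilde O(LT^3)$ | |
| SMC with outer rejection [4] | $\tilde O(L^2T^2)$ | |
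| Conditional SMC [7], specialized | $O(LT^2\log\frac1\delta)$ | $O(LT^2\rho^{2T}\log\frac1\delta)$ |
| Lower bound stated in [1] | $\Omega(1)$ | $\Omega(\rho^{2T/3})$ |
| **SMC, constant population** | $\Theta(LT^2/\delta)$ | $\Theta(LT\rho^{2T}/(\varepsilon\delta))$ |
| **SMC, best schedule** | $\Theta(LT^2/\delta)$ | $\Theta(L\rho^{2T}/(\varepsilon^2\delta))$ |
| **Best algorithm, hard budget** | $\Theta(LT^2\log\frac1\delta)$ | $\Theta(L\rho^{2T}\varepsilon^{-2}\log\frac1\delta)$ |
| **Best algorithm, expected cost** | $\Theta(LT^2)$ | $\Theta(L\rho^{2T}\varepsilon^{-2})$ |

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. Appendix A collects the notation.

### 2.1 Bernoulli factories

A Bernoulli factory turns flips of a coin with unknown bias into one flip with a prescribed function of that bias.

**Lemma 2.1** (Huber [11, Theorem 1]). *Let $\kappa>1$ and $\gamma\in(0,1)$. There is an algorithm which, given independent flips of any coin with bias $p\le(1-\gamma)/\kappa$, returns a $\mathrm{Bernoulli}(\kappa p)$ variable using at most $9.5\,\kappa/\gamma$ flips in expectation.*

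For $\kappa\le1$, one flip followed by independent thinning suffices.

### 2.2 Feynman–Kac model and SMC

Let $\mathcal S_1,\dots,\mathcal S_T$ be countable sets. A prefix of length $t$ is an element of $\mathcal S_1\times\dots\times\mathcal S_t$. The empty prefix is $\varnothing$, and a trajectory is a prefix of length $T$. A kernel $\pi_{\rm ref}(y\mid x)$ extends a prefix $x$ by one step, and a bounded potential $G>0$ weights nonempty prefixes. Define
$$Qf(x)=\sum_y\pi_{\rm ref}(y\mid x)G(y)f(y),\qquad Z_t=Q^t1(\varnothing),\qquad \tilde\pi(f)=\frac{Q^Tf(\varnothing)}{Z_T}.$$

**Algorithm 1** (SMC with schedule $N_1,\dots,N_T$ and an optional pinned trajectory $z$).

1. Let $\nu_0$ be the point mass at $\varnothing$.
2. For $t=1,\dots,T$:
   - Independently for $i=1,\dots,N_t$, draw a parent from $\nu_{t-1}$ and extend it by $\pi_{\rm ref}$ to get $X_t^i$.
   - If $z$ is given, add the particle $X_t^0=z_{1:t}$.
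   - Let $\nu_t$ give each particle mass proportional to $G(X_t^i)$.
3. Output a draw from $\nu_T$.

"SMC" refers to the unpinned version. The pinned version is conditional SMC [6].

## 3 Problem Setting

Fix a prompt, and let $\pi_{\rm ref}$ be the base model. The reward model $\hat V$ is a positive function on prefixes, normalized by $\hat V(\varnothing)=1$, which equals the terminal reward on trajectories. For a one-step extension $y$ of $x$, put
$$G(y)=\hat V(y)/\hat V(x),\qquad m(x)=Q1(x).$$
Then $\tilde\pi(z)=\pi_{\rm ref}(z)\hat V(z)/Z_T$ is the reward-tilted target. SMC with $N_t\equiv N$ is the naive-proposal sampler of [1]. We call $m$ the *Bellman ratio*. It equals $1$ for an exact value function. We use the two assumptions of [1].

**Assumption 3.1** (Ratio bound). $1/L\le G(y)\le L$ for every nonempty prefix $y$.

**Assumption 3.2** (Bellman error). With $\rho=1+\varepsilon$, we have $1/\rho\le m(x)\le\rho$ for every prefix $x$ of length less than $T$.

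An input satisfying both is *admissible*. The first assumption implies the second with $\rho=L$, so we always take $1\le\rho\le L$. Since $Z_{t+1}=Q^tm(\varnothing)\ge Z_t/\rho$,
$$Z_{t-1}/Z_T\le\rho^{T-t+1}.\tag{1}$$
Our bounds involve
$$A_t=L\rho^{2(T-t)+1},\qquad S=\sum_{k=0}^{T-1}\rho^k,\qquad \mathcal C=L\rho S^2=\Big(\sum_{t=1}^T\sqrt{A_t}\Big)^2.\tag{2}$$
Up to absolute constants, $\mathcal C$ equals $LT^2$ for $\varepsilon\le1/T$, equals $L\rho^{2T}/\varepsilon^2$ for $1/T\le\varepsilon\le1$, and equals $L\rho^{2T-1}$ for $\varepsilon\ge1$.

**Remark 3.3** (Access to the base model). We work in the sentence-level setting of [1], where $\pi_{\rm ref}$ can be sampled but its probabilities are unavailable. The lower bounds of Section 4 depend on this restriction.

## 4 Lower Bounds With and Without a Bellman-Error Guarantee

### 4.1 Information-theoretic lower bounds

**Oracle model.** An algorithm knows $L,\varepsilon,T$, the step spaces and the whole function $\hat V$. A query names any prefix $x$ of length less than $T$ and returns a fresh draw from $\pi_{\rm ref}(\cdot\mid x)$. The algorithm may be randomized and adaptive, and it may output a trajectory it has never queried. Our own algorithms need less: they evaluate $\hat V$ once per query, at the returned prefix.

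**Accuracy and cost.** An algorithm is *$\delta$-accurate* if, on every admissible input, it halts almost surely and its output law is within total variation distance $\delta$ of $\tilde\pi$. Let $\mathrm{TC}_{\rm avg}(\delta)$ be the infimum, over these algorithms, of the worst-case expected number of queries. Let $\mathrm{TC}_{\max}(\delta)$ be the least $n$ such that one of them never makes more than $n$ queries.

**Theorem 4.1** (Expected cost). *Let $L\ge4$ and $T\ge2$.*

1. *If $\varepsilon>0$ and $0\le\delta\le\min\{1,\varepsilon T\}/32$, then $\mathrm{TC}_{\rm avg}(\delta)\ge c\,\mathcal C$. The same bound holds at $\delta=1/3$ if $\rho^{2(T-1)}\ge500$.*
2. *For every $\varepsilon\ge0$ and $\delta\le1/32$, we have $\mathrm{TC}_{\rm avg}(\delta)\ge LT/2$.*

**Theorem 4.2** (Hard budget). *Let $L\ge4$, $T\ge2$, $\varepsilon\ge1/T$ and $0<\delta\le1/32$. Then*
$$\mathrm{TC}_{\max}(\delta)\ge c\,\mathcal C\log(1/\delta).$$

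*Sketch of proof.* Appendix B has the full proofs. For $\varepsilon\le1$, the first step selects one of many branches. Good branches have Bellman ratio $\rho$ and bad ones have ratio $1/\rho$. One good branch weighs as much as $R=\rho^{2(T-1)}$ bad ones, and testing a branch takes order $L/\varepsilon^2$ queries.

For Theorem 4.2, make each branch good with probability $\theta$. The target mass of the good branches is then close to a rational function with a pole at $\theta=-1/(R-1)$. The corresponding output probability is a polynomial in $\theta$, of modulus at most $Ce^{Cn/\mathcal C}$ on a disc containing that pole. Such a polynomial cannot approximate the target to accuracy better than $ce^{-Cn/\mathcal C}$. ∎

**Remark 4.3.** With no Bellman-error guarantee we have $\rho=L$, and the lower bound is $\Omega(L^{2T})$, against $\Omega(L^{2T/3})$ in [1, Theorem 4.1]. The construction for [1, Corollary 4.2] uses an alphabet of size $1+\varepsilon$. Ours applies to non-integer $\varepsilon$, including $\varepsilon<1$.

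### 4.2 When a single particle is enough

A *flip at $x$* queries $y\sim\pi_{\rm ref}(\cdot\mid x)$ and declares heads with probability $G(y)/L$. Its bias is $m(x)/L$. The extension that produces the first head has law
$$q(y\mid x)=\pi_{\rm ref}(y\mid x)G(y)/m(x).\tag{3}$$
Following $q$ for $T$ steps is the single-particle guided SMC of [1]. It costs at most $L\rho T$ queries in expectation. Its trajectory law satisfies
$$q(z)=\frac{Z_T\,\tilde\pi(z)}{\prod_{t=0}^{T-1}m(z_{1:t})}\ge\rho^{-2T}\tilde\pi(z),$$
so its error is at most $2\varepsilon T$, as in [1, Theorem 4.3].

By Theorem 4.1(2), this sampler is optimal when $2\varepsilon T\le\delta\le1/32$. By Theorem 4.1(1), reducing the error from $2\varepsilon T$ to $\varepsilon T/32$ raises the cost from order $LT$ to order $LT^2$, however small $\varepsilon>0$ is.

## 5 Complexity of SMC

### 5.1 The worst-case error

Let $\hat\pi$ be the output law of SMC, and put $U=\sum_{t=1}^TA_t/N_t$.

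**Theorem 5.1** (Sharp error of SMC). *For every admissible input and every schedule,*
$$\|\hat\pi-\tilde\pi\|_{\rm TV}\le\sum_{t=1}^T\frac{A_t-1}{N_t}\le U.$$
*If $L\ge4$, then for every schedule some admissible input has*
$$\|\hat\pi-\tilde\pi\|_{\rm TV}\ge\frac{\min\{1,U\}}{960}.$$

The proof is in Appendix C. The lower bound uses two types of trajectory, of which only one has random weights. Resampling is biased against that type at every step. Population genetics knows this effect as selection against variance in offspring number [16].

**Corollary 5.2** (Particle complexity). *SMC with a constant population $N$ is $\delta$-accurate if*
$$N\ge\frac{L\rho}{\delta}\sum_{k=0}^{T-1}\rho^{2k}.$$
*For $L\ge4$ and $\delta<1/960$, at least $1/960$ times this number is necessary.*

**Remark 5.3** (Comparison with [1]). For $T\ge2$ we have $A_t-1\le A_t^2/4\le L^6\rho^{6(T-1)}/4$. Theorem 5.1 therefore implies [1, Theorem 5.1] for all parameter values. If the empty prefix is exempted from Assumption 3.2, the upper bound holds with $A_1$ replaced by $L^2\rho^{2(T-1)}$, and this comparison still holds.

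### 5.2 On the choice of schedule

Early steps need more particles, because more Bellman error can accumulate after them. The best schedule follows the square-root rule familiar from asymptotic variance minimization [10].

**Corollary 5.4** (Time complexity). *SMC with $N_t=\lceil\sqrt{\mathcal CA_t}/\delta\rceil$ is $\delta$-accurate and makes at most $2\mathcal C/\delta$ queries, for any $\delta\in(0,1)$. For $L\ge4$ and $\delta<1/960$, every $\delta$-accurate schedule makes at least $\mathcal C/(960\delta)$ queries.*

*Proof.* By (2), this schedule has $U\le\delta$ and $\sum_tN_t\le\mathcal C/\delta+T\le2\mathcal C/\delta$. Conversely, accuracy forces $U\le960\delta$, and Cauchy–Schwarz gives $U\sum_tN_t\ge\mathcal C$. ∎

## 6 Beyond SMC: Optimal Samplers

No schedule removes the factor $1/\delta$ from SMC. The two samplers below meet the lower bounds of Section 4. Their proofs are in Appendix D.

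### 6.1 A chain with a hard budget

Set $N_t=\lceil4\sqrt{\mathcal CA_t}\rceil$. Run Algorithm 1 once without a pin. Then run it $H-1$ more times, each time pinning the previous output.

**Theorem 6.1.** *On every admissible input, the last output has error at most $2^{-H}$. The procedure makes at most $5H\mathcal C$ queries, in $HT$ parallel rounds.*

### 6.2 An exact single-particle sampler

The guided step (3) divides by $m(x)$. We restore this factor by letting the particle survive with probability proportional to $m(x)$. Bernoulli factories have been used before for perfect simulation of Feynman–Kac laws [12] and for sampling with exponential weights [13]. To reach the optimal cost, we abandon an attempt at its first failure and give most of the factory's slack to the early steps, which are repeated most often.

**Algorithm 2** (Guided sampling with restarts). Put $\gamma_t=\rho^{T-t}/(2S)$.

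1. Set $x=\varnothing$.
2. For $t=1,\dots,T$:
   - Apply Section 2.1 to flips at $x$, with $\kappa=(1-\gamma_t)L/\rho$ and $\gamma=\gamma_t$. This gives a bit with mean $(1-\gamma_t)m(x)/\rho$. If the bit is $0$, return to line 1.
   - Make fresh flips at $x$ until one is heads. Replace $x$ by the extension drawn in that flip.
3. Output $x$.

**Theorem 6.2.** *On every admissible input, the output of Algorithm 2 has law exactly $\tilde\pi$, and the expected number of queries is at most $40\,\mathcal C$.*

Algorithm 2 needs valid values of $L$ and $\varepsilon$ to be correct. The chain uses them only to set its budget.

### 6.3 Takeaway

Combining the upper and lower bounds gives the following.

**Corollary 6.3** (Minimax cost). *For $L\ge4$, $T\ge2$ and $0<\varepsilon\le L-1$, with absolute implied constants,*
$$\mathrm{TC}_{\rm avg}(\delta)=\begin{cases}\Theta(\mathcal C),&0\le\delta\le\min\{1,\varepsilon T\}/32,\\ \Theta(LT),&2\varepsilon T\le\delta\le1/32,\end{cases}$$
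*and $\mathrm{TC}_{\max}(\delta)=\Theta(\mathcal C\log(1/\delta))$ for $\varepsilon\ge1/T$ and $0<\delta\le1/32$.*

For example, fix $a>0$ and let $\varepsilon=a\log T/T$. The optimal expected cost then has order $LT^{2+2a}/\log^2T$.

We do not determine the optimal cost for $L<4$ or in the window $\varepsilon T/32<\delta<2\varepsilon T$. For $\varepsilon<1/T$ and $\delta\le\varepsilon T/32$, our hard-budget bounds differ by a factor of order $\log(1/\delta)$.

## A Notations

| Symbol | Meaning |
|---|---|
| $G$, $m$ | One-step reward ratio and its conditional mean |
| $Q$, $Z_t$ | Feynman–Kac operator and normalizing constants |
| $\tilde\pi$, $\hat\pi$ | Target law and SMC output law |
| $N_t$, $\nu_t$ | Number of free particles and weighted empirical law at step $t$ |
| $\rho$, $A_t$, $S$, $\mathcal C$ | $1+\varepsilon$ and the quantities in (2) |
| $U$ | $\sum_tA_t/N_t$ |
| $\Vert\cdot\Vert$ | Supremum norm of a function |

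## B Proofs in Section 4

### B.1 Two hard families

For $b\in[1/L,L]$, let
$$p(b)=\frac{b-1/L}{L-1/L}.$$
A step whose potential is $L$ with probability $p(b)$ and $1/L$ otherwise has Bellman ratio $b$. Also put
$$f_R(\theta)=\frac{R\theta}{1+(R-1)\theta}.$$
Within each family below, all inputs share the same $\hat V$.

**Family I ($1<\rho\le2$).** The first token, called the *arm*, is uniform on $\{1,\dots,K\}$ and has potential $1$. Later tokens are bits, with potential $L$ for a one and $1/L$ for a zero. An input $I_\Gamma$ is specified by a set $\Gamma$ of *good* arms. The bits are independent, with mean $p_+=p(\rho)$ below good arms and $p_-=p(1/\rho)$ below the others.

These inputs are admissible. With $R=\rho^{2(T-1)}$, a good arm has $R$ times the target mass of a bad one, so the good arms have total mass $f_R(|\Gamma|/K)$. Since $T\ge2$, $S\le\rho^T/\varepsilon$ and $\rho\le2$,
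$$R\ge\rho^T\ge1+\varepsilon T,\qquad \mathcal C\le 8LR/\varepsilon^2.\tag{4}$$
Since $L\ge4$, the two $\chi^2$-divergences between the bit laws satisfy
$$\frac{(p_+-p_-)^2}{p_\pm(1-p_\pm)}=\frac{(\rho-1/\rho)^2}{(\rho^{\pm1}-1/L)(L-\rho^{\pm1})}\le\frac{4\varepsilon^2}{(1/4)(L/2)}=\frac{32\varepsilon^2}{L}.\tag{5}$$
This also bounds both KL divergences.

**Family II ($\rho>2$).** The first token is good with probability $\theta\le1/L$ and bad otherwise. The later step spaces are singletons. The good trajectory has potentials $L,\rho,\dots,\rho$, and the bad one has potential $1/\rho$ at every step.

The input is admissible because $m(\varnothing)=\theta L+(1-\theta)/\rho\in[1/\rho,3/2]$. For this family put $R=L\rho^{2T-1}$. The good trajectory has target mass $f_R(\theta)$. Since $S\le2\rho^{T-1}$, we have $\mathcal C\le4R$.

### B.2 Proof of Theorem 4.1

Run an algorithm on two inputs with the same $\hat V$, giving laws $\mathbb P$ and $\mathbb P'$. Let $n_x$ count its queries at $x$. For every event $E$ determined by the output,
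$$2\big(\mathbb P(E)-\mathbb P'(E)\big)^2\le\sum_x\mathbb E[n_x]\,\mathrm{KL}\big(\pi_{\rm ref}(\cdot\mid x)\,\big\|\,\pi'_{\rm ref}(\cdot\mid x)\big).\tag{6}$$
To see this, apply the chain rule and Pinsker's inequality to the run truncated after $k$ queries, and let $k\to\infty$.

**Part 1, $\rho\le2$.** Use Family I with $K=\lceil R\rceil\ge2$, and put $\lambda=1-1/R$. By (4), $\lambda\ge\min\{1,\varepsilon T\}/2$, so $\delta\le\lambda/16$. The target masses of arm $i$ under $I_{\{i\}}$ and $I_\emptyset$ differ by
$$\frac R{R+K-1}-\frac1K=\frac{(R-1)(K-1)}{K(R+K-1)}\ge\frac\lambda4 .$$
The output probabilities therefore differ by at least $\lambda/8$. By (5) and (6), on input $I_\emptyset$ the expected number of queries below each arm is at least $L\lambda^2/(2^{10}\varepsilon^2)$. Since $S\ge2$,
$$\sqrt R\,\lambda\ge\rho^{T-1}-1=\frac{\varepsilon(S-1)}{\rho}\ge\frac{\varepsilon S}{2\rho}.$$
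Summing over the $K\ge R$ arms gives at least $LS^2/(2^{12}\rho^2)\ge2^{-15}\mathcal C$ expected queries.

**Part 1, $\rho>2$.** In Family II, compare $\theta=0$ with $\theta=1/R$. The target masses of the good trajectory differ by at least $1/2$, so the output probabilities differ by at least $7/16$. Each query contributes at most $-\log(1-1/R)\le2/R$ to (6). The expected cost at $\theta=0$ is thus at least $(7/16)^2R\ge\mathcal C/24$.

**Part 1, $\delta=1/3$.** Suppose $\rho^{2(T-1)}\ge500$. Take $K=\lceil R/20\rceil$ in Family I, and $\theta=20/R\le1/L$ in Family II. The target masses now differ by at least $20/21-20/500>0.9$, so the output probabilities differ by more than $1/5$. The same arguments give $cLR/\varepsilon^2$ and $cR$ queries respectively. Each is at least $c\,\mathcal C$.

**Part 2.** Let every step space be $\{0,1,2,3,4\}$. Token $0$ has potential $1/L$, and the others have potential $L$. Draw hidden labels $u_1,\dots,u_T$ independently and uniformly from $\{1,2,3,4\}$. At step $t$, the base model returns $u_t$ with probability $1/(L+1)$ and $0$ otherwise, whatever the prefix. Then $m\equiv1$.

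Under the target, token $t$ equals $u_t$ with probability $L/(L+1)\ge4/5$. The output therefore matches $u_t$ with probability at least $3/4$. If no query for step $t$ returns a nonzero token, $u_t$ is still uniform given the run, and a match has conditional probability at most $1/4$. Hence some query for step $t$ returns a nonzero token with probability at least $1/2$.

Each query does so with probability $1/(L+1)$, so step $t$ receives at least $(L+1)/2$ queries in expectation. Sum over $t$ and fix labels whose cost is at least the average. ∎

### B.3 Proof of Theorem 4.2

The first lemma gives the potential function. It is a positive combination of two powers, so its growth under a multiplicative update is easy to bound.

**Lemma B.1.** *Let $\theta$ be a nonzero complex number. Put $r=|\theta|$, $\alpha=(3r+\operatorname{Re}\theta)/(1+6r)$ and*
$$\psi(u)=\alpha u^{1+3r}+(1-\alpha)u^{-3r}.$$
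*Then $0<\alpha<1$ and $\psi(1)=1$. For all $u>0$,*
$$|1+\theta(u-1)|\le\psi(u),\qquad ru\le\tfrac12(1+6r)\,\psi(u).$$

*Proof.* We have $\alpha\ge2r/(1+6r)$ and $1-\alpha\ge(1+2r)/(1+6r)$. The second inequality follows from $\psi(u)\ge\min\{\alpha,1-\alpha\}\,u$.

For the first, note that $\psi'(1)=\operatorname{Re}\theta$. The cross term in $\psi^2$ is linear in $u$, so
$$(\psi^2)''(u)=\alpha^2(2+6r)(1+6r)u^{6r}+(1-\alpha)^2\,6r(1+6r)u^{-6r-2}.$$
For $u\ge1$, the first summand is at least $4r^2$. For $u\le1$, the second is at least $6r(1+2r)^2/(1+6r)\ge2r(1+2r)\ge4r^2$. Taylor's theorem at $1$ gives
$$\psi(u)^2\ge1+2(u-1)\operatorname{Re}\theta+r^2(u-1)^2=|1+\theta(u-1)|^2.\qquad∎$$

Assume the hypotheses of Theorem 4.2, and fix a $\delta$-accurate algorithm that makes at most $n$ queries. Take $R$ from the family that corresponds to $\rho$. In both cases $R\ge2$.

**Lemma B.2.** *There is a polynomial $F$ such that*

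- *(a) $|F(\theta)-f_R(\theta)|\le2\delta$ for $0\le\theta\le1/(R-1)$;*
- *(b) $|F(\theta)|\le37e^{Cn/\mathcal C}$ for complex $\theta$ with $|\theta|=12/(R-1)$.*

*Proof.* Put $r=12/(R-1)\le24/R\le12$.

*Family I.* Put each arm in $\Gamma$ independently with probability $\theta$. Let $J$ be the output arm, and let $F(\theta)=\mathbb P(J\in\Gamma)$. The averaged target mass of the good arms is $\mathbb E f_R(|\Gamma|/K)$, the $K$th Bernstein polynomial of $f_R$. Choose $K$ so that it is within $\delta$ of $f_R$ on $[0,1]$. Accuracy gives (a).

Let $\Lambda_i$ be the likelihood ratio, good against bad, of all answers received below arm $i$. The likelihood ratio of the whole run under $I_\Gamma$ against $I_\emptyset$ is $\prod_{i\in\Gamma}\Lambda_i$. Summing over $\Gamma$ gives
$$F(\theta)=\mathbb E_\emptyset\Big[\theta\Lambda_J\prod_{i\ne J}\big(1+\theta(\Lambda_i-1)\big)\Big].$$
This is a polynomial in $\theta$. For complex $\theta$ with $|\theta|=r$, Lemma B.1 yields
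$$|F(\theta)|\le37\,\mathbb E_\emptyset\prod_{i=1}^K\psi(\Lambda_i).\tag{7}$$

Follow this product during the run. It starts at $1$, and a query at the root leaves it unchanged. A query below arm $i$ multiplies $\Lambda_i$ by a fresh factor $\ell$, equal to $p_+/p_-$ or $(1-p_+)/(1-p_-)$. Both values lie in $[1/2,8]$. Under $I_\emptyset$ we have $\mathbb E\ell=1$, and (5) gives $\mathbb E(\ell-1)^2\le32\varepsilon^2/L$.

For $a\in\{1+3r,-3r\}$, the second derivative of $u^a$ is $3r(1+3r)u^{a-2}$. Since $r\le12$, this is at most $Cr$ on $[1/2,8]$. Hence $\mathbb E\ell^a\le1+Cr\varepsilon^2/L$, and so for every $u>0$,
$$\mathbb E\,\psi(u\ell)\le(1+Cr\varepsilon^2/L)\,\psi(u).$$
This holds whichever arm the algorithm chooses. The expectation in (7) is therefore at most $\exp(Cnr\varepsilon^2/L)$. Now $r\le24/R$ and (4) give (b).

*Family II.* Let $F(\theta)$ be the probability of outputting the good trajectory. Since $1/(R-1)\le1/L$, accuracy gives (a). Drawing $n$ root answers in advance shows that
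$$F(\theta)=\sum_{b\in\{0,1\}^n}c_b\,\theta^{|b|}(1-\theta)^{n-|b|},\qquad c_b\in[0,1],$$
where $|b|$ counts the ones in $b$. For $|\theta|=r$, we get $|F(\theta)|\le(1+2r)^n\le e^{48n/R}\le e^{192n/\mathcal C}$. ∎

*Proof of Theorem 4.2.* Consider the polynomial
$$g(\zeta)=(1+\zeta)F\Big(\frac\zeta{R-1}\Big)-\frac{R\zeta}{R-1}.$$
It satisfies $g(-1)=R/(R-1)\ge1$. By Lemma B.2, $|g|\le4\delta$ on $[0,1]$, and $M:=\max_{|\zeta|=12}|g(\zeta)|\le Ce^{Cn/\mathcal C}$.

Let $g_k$ be the Taylor polynomial of $g$ of degree $k$ at $0$. Cauchy's estimates give $|g-g_k|\le M12^{-k}$ on $[-1,1]$. By the extremal property of the Chebyshev polynomial $\mathsf T_k$,
$$|g_k(-1)|\le\mathsf T_k(3)\max_{[0,1]}|g_k|\le6^k\max_{[0,1]}|g_k|.$$
Therefore
$$1\le M12^{-k}+6^k\big(4\delta+M12^{-k}\big)\le4\delta\,6^k+2M\,2^{-k}.$$
Taking $k=\lfloor\log_6(1/(8\delta))\rfloor$ gives $M\ge2^{k-2}$, and hence $\log(1/\delta)\le C(1+n/\mathcal C)$. By Theorem 4.1, $n\ge c\,\mathcal C$. Thus $\log(1/\delta)\le Cn/\mathcal C$. ∎

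## C Proofs in Section 5

### C.1 The upper bound

The next lemma also covers the pinned algorithm. Its one-step inequality follows the Jensen argument of [8].

**Lemma C.1.** *Let $j=1$ for Algorithm 1 without a pin, and $j=2$ with any pin. The output law is at least*
$$\tilde\pi\cdot\prod_{t=1}^T\Big(1+\frac{jA_t-1}{N_t}\Big)^{-1}.$$

*Proof.* Let $f\ge0$ and $D>0$ be bounded functions on prefixes of length $t$. Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ steps, and let $N=N_t$. The normalization of $\nu_t$ cancels in $\nu_t(f)/\nu_t(D)$.

Drop the pin from the numerator. In the summand for particle $i$, bound the denominator contributions of particle $i$ and of the pin by $L\|D\|$ each. Conditional independence and Jensen's inequality give
$$\begin{aligned}
\mathbb E_{t-1}\frac{\nu_t(f)}{\nu_t(D)}
&\ge\sum_{i=1}^N\mathbb E_{t-1}\frac{(Gf)(X_t^i)}{jL\|D\|+\sum_{1\le k\le N,\,k\ne i}(GD)(X_t^k)}\\
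&\ge\frac{N\,\nu_{t-1}(Qf)}{jL\|D\|+(N-1)\nu_{t-1}(QD)}.
\end{aligned}$$
Define $D_T=1$ and $D_{t-1}=(1-1/N_t)QD_t+jL\|D_t\|/N_t$. Put $e_t=Q^tD_t(\varnothing)/Z_T$. Iterating the display gives, for bounded $f\ge0$ on trajectories,
$$\mathbb E\,\nu_T(f)\ge\frac{Q^Tf(\varnothing)}{D_0(\varnothing)}=\frac{\tilde\pi(f)}{e_0}.$$

Let $P_t=\prod_{s>t}(1+(jA_s-1)/N_s)$. We show by backward induction that $\|D_t\|\le\rho^{T-t}P_t$ and $e_t\le P_t$. Both hold at $t=T$. Using $m\le\rho$ and $L/\rho\le A_t$,
$$\|D_{t-1}\|\le\rho^{T-t+1}P_t\Big(1-\frac1{N_t}+\frac{jL}{\rho N_t}\Big)\le\rho^{T-t+1}P_{t-1}.$$
Using (1),
$$e_{t-1}=\Big(1-\frac1{N_t}\Big)e_t+\frac{jL\|D_t\|}{N_t}\cdot\frac{Z_{t-1}}{Z_T}\le P_t\Big(1-\frac1{N_t}+\frac{jA_t}{N_t}\Big)=P_{t-1}.$$
Hence $e_0\le P_0$. ∎

With $j=1$, the lemma gives
$$\|\hat\pi-\tilde\pi\|_{\rm TV}\le1-1/P_0\le\log P_0\le\sum_t(A_t-1)/N_t,$$
which is the upper bound of Theorem 5.1.

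For Remark 5.3, note that the bound on $\|D_0\|$ is never used. Exempting the root therefore changes only (1) at $t=1$, which becomes $Z_0/Z_T\le L\rho^{T-1}$.

### C.2 The lower bound

**Schedules with some $N_t=1$.** Let step $t$ have potential $L$ with probability $1/(L+1)$ and $1/L$ otherwise. Let all other steps be deterministic with potential $1$. SMC outputs the high-potential token with probability $1/(L+1)$, while its target mass is $L/(L+1)$. The error is at least $3/5$. From now on, assume all $N_t\ge2$.

**The input.** The first token records a type, good or bad, as well as the outcome of the first step. On a good trajectory the $T$ potentials are independent, equal to $L$ with probability $p(\rho)$ and to $1/L$ otherwise. On a bad trajectory they all equal $1/\rho$. The Bellman ratio is $\rho$, or $1/\rho$, or a convex combination of these at the root. The input is therefore admissible.

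Put $r_t=\rho^{2(T-t)}$, and let the good type have base probability $\xi_0=1/(1+r_0)$. Its target mass is then $1/2$. For $t\ge1$, let $\xi_t$ be the $\nu_t$-mass of the good type. Define
$$Y_t=\frac{r_t\xi_t}{r_t\xi_t+1-\xi_t},\qquad u_t=\frac{A_t}{N_t}.$$
We have $Y_0=1/2$, and SMC outputs a good trajectory with probability $\mathbb EY_T$.

**Lemma C.2.** *With $Y=Y_{t-1}$,*
$$Y-\mathbb E_{t-1}Y_t\ge\frac{u_t}{3(1+u_t)}\,Y(1-Y)^2,\tag{8}$$
$$\mathbb E_{t-1}[Y_t(1-Y_t)]\ge(1-2u_t)\,Y(1-Y).\tag{9}$$

*Proof.* All expectations here are conditional on the first $t-1$ steps. Write $N=N_t$, $A=A_t\ge4$, $r=r_{t-1}$ and $\mu=r\xi_{t-1}+1-\xi_{t-1}\ge1$. Set
$$(a_i,b_i)=\begin{cases}(\rho r_tG(X_t^i),\,0)&\text{if particle $i$ is good},\\(0,\,1)&\text{if it is bad}.\end{cases}$$
These pairs are i.i.d., and
$$Y_t=\frac{\sum_ia_i}{\sum_i(a_i+b_i)},\qquad \mathbb Ea_1=\mu Y,\qquad\mathbb Eb_1=\mu(1-Y).$$

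Let $a^*$ be an independent size-biased copy of $a_1$, defined by $\mathbb E\varphi(a^*)=r^{-1}\mathbb E[a_1\varphi(a_1)\mid\text{particle 1 is good}]$. Then $0<a^*\le A$ and
$$\mathbb P(a^*\ne A)=\frac{1-p(\rho)}{L\rho}\le\frac1{L+1}\le\frac15 .$$
Put $W=\sum_{i\ge2}(a_i+b_i)$. By symmetry,
$$\mathbb EY_t=N\mu Y\,\mathbb E\frac1{a^*+W},\qquad 1-\mathbb EY_t=N\mu(1-Y)\,\mathbb E\frac1{1+W}.$$
Since $Y-\mathbb EY_t=Y(1-\mathbb EY_t)-(1-Y)\mathbb EY_t$, we obtain
$$Y-\mathbb EY_t=N\mu Y(1-Y)\,\mathbb Eh(W),\qquad h(w)=\frac1{1+w}-\mathbb E\frac1{a^*+w}.\tag{10}$$

Concavity of $a\mapsto a/(a+w)$ gives $\mathbb E(a^*+w)^{-1}\le(r+w)^{-1}$. As $r\ge1$, it follows that $h\ge0$. For $w\ge1$ we have $\frac{A-1}{A+w}\ge\frac3{4+w}\ge\frac3{5w}$, and so
$$(1+w)h(w)=\mathbb E\frac{a^*-1}{a^*+w}\ge\frac45\cdot\frac{A-1}{A+w}-\frac1{5w}\ge\frac7{15}\cdot\frac{A-1}{A+w}\ge\frac A{3(A+w)}.$$

Particle 2 is bad with probability $\mu(1-Y)$. Given this event, $W\ge1$ and $W$ has mean $1+(N-2)\mu\le(N-1)\mu$. The function $1/((1+w)(A+w))$ is convex and decreasing, so Jensen's inequality gives
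$$\mathbb Eh(W)\ge\mu(1-Y)\,\frac A{3\cdot N\mu\cdot\mu(A+N)}.$$
Substituting into (10) proves (8).

For (9), use $a_ib_i=0$ and put $W'=\sum_{i\ge3}(a_i+b_i)$. Symmetry and Jensen's inequality give
$$\begin{aligned}
\mathbb E[Y_t(1-Y_t)]&=N(N-1)\mu^2Y(1-Y)\,\mathbb E(a^*+1+W')^{-2}\\
&\ge\frac{N(N-1)\mu^2}{(A+(N-1)\mu)^2}\,Y(1-Y)\ge\frac{N(N-1)}{(A+N-1)^2}\,Y(1-Y).
\end{aligned}$$
The last fraction equals $(1-\frac1N)(1+\frac{A-1}N)^{-2}$, which is at least $1-2A/N$. ∎

*Proof of the lower bound in Theorem 5.1.* Let $\tau$ be the first $t$ with $u_1+\dots+u_t>1/4$, or $\tau=T$ if there is none. Put $\sigma_t=\mathbb E[Y_t(1-Y_t)]$, so that $\sigma_t\le\sigma_0=1/4$.

By (9), $\sigma_t\ge\sigma_{t-1}-u_t/2$. Hence for $t\le\tau$ we have $\sigma_{t-1}\ge1/8$, and
$$\mathbb E[Y_{t-1}(1-Y_{t-1})^2]\ge\mathbb E[Y_{t-1}^2(1-Y_{t-1})^2]\ge\sigma_{t-1}^2\ge1/64 .$$
Sum (8) over $t$ and discard the nonnegative terms after $\tau$. With $U_\tau=\sum_{t\le\tau}u_t\ge\min\{U,1/4\}$,
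$$\|\hat\pi-\tilde\pi\|_{\rm TV}\ge\frac12-\mathbb EY_T\ge\frac1{192}\sum_{t\le\tau}\frac{u_t}{1+u_t}\ge\frac1{192}\cdot\frac{U_\tau}{1+U_\tau}\ge\frac{\min\{1,U\}}{960}.\qquad∎$$

## D Proofs in Section 6

### D.1 Proof of Theorem 6.1

**Invariance.** We check that the argument of [6] applies to a varying population. Draw the pin $z$ from $\tilde\pi$, and put $n_t=N_t+1$. At each step, place the pinned prefix in an independent uniform slot among the $n_t$ slots, with the previous pinned slot as its parent. This relabeling does not change the output law.

Let $\omega$ record the prefix and parent slot of every particle. Let $\Psi(\omega)$ be the probability of this record under unpinned SMC with schedule $(n_t)$, and let $W_t$ be the sum of the potentials at step $t$. The record and the final pinned slot $k$ together determine $z$ and all earlier pinned slots.

To get the probability of $(\omega,k)$, remove from $\Psi(\omega)$ the factors that generate the pinned line, and multiply by the probability of the pin and its slots. This gives
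$$\frac{\tilde\pi(z)}{\prod_tn_t}\cdot\frac{\Psi(\omega)}{\pi_{\rm ref}(z)\prod_{t=1}^{T-1}\big(G(z_{1:t})/W_t\big)}
=\frac{\Psi(\omega)}{Z_T}\Big(\prod_{t=1}^T\frac{W_t}{n_t}\Big)\frac{G(X_T^k)}{W_T}.$$
Thus, given $\omega$, the pin has law $\nu_T$. The output has the same conditional law, so its unconditional law is $\tilde\pi$.

**Contraction.** The schedule has $U\le1/4$. By Lemma C.1, with any pin or with none, the output law is at least $e^{-2U}\tilde\pi\ge\tilde\pi/2$. The first run therefore has error at most $1/2$. By this minorization and invariance, each later run multiplies the error by at most $1/2$.

A run makes $\sum_tN_t\le4\mathcal C+T\le5\mathcal C$ queries in $T$ rounds. The pin's potentials are already known from the previous run. ∎

### D.2 Proof of Theorem 6.2

**Exactness.** The factory applies because $\kappa\,m(x)/L\le1-\gamma_t$. Call each pass from line 1 an *attempt*. By (3), an attempt at $x$ survives step $t$ and moves to $y$ with probability
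$$\frac{(1-\gamma_t)m(x)}{\rho}\,q(y\mid x)=\frac{1-\gamma_t}\rho\,\pi_{\rm ref}(y\mid x)G(y).$$
It therefore outputs $z$ with probability
$$\rho^{-T}\prod_t(1-\gamma_t)\cdot\pi_{\rm ref}(z)\hat V(z),$$
which is a fixed positive multiple of $\tilde\pi(z)$. Attempts are i.i.d., so the algorithm halts almost surely and its output has law $\tilde\pi$.

**Cost.** An attempt reaches step $t$ with probability
$$v_t=Z_{t-1}\,\rho^{-(t-1)}\prod_{s<t}(1-\gamma_s),$$
and it succeeds with probability $v_{T+1}$. Since $\sum_t\gamma_t=1/2$, we have $\prod_{s\ge t}(1-\gamma_s)\ge1/2$. Together with (1), this gives
$$v_t/v_{T+1}\le2\rho^{2(T-t+1)}.$$

Suppose step $t$ is reached at $x$. The factory uses at most $9.5L/(\rho\gamma_t)$ queries in expectation. This also covers $\kappa\le1$, since $\rho\le L$. With probability at most $m(x)/\rho$ the attempt survives, and it then uses $L/m(x)$ further queries on average. As $\gamma_t\le1/2$, the step costs at most $10L/(\rho\gamma_t)$ in expectation.

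By Wald's identity, the total expected cost is at most
$$\sum_{t=1}^T\frac{v_t}{v_{T+1}}\cdot\frac{10L}{\rho\gamma_t}\le20\sum_{t=1}^T\frac{A_t}{\gamma_t}=40L\rho S\sum_{t=1}^T\rho^{T-t}=40\,\mathcal C.\qquad∎$$
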